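# Limits of Successive LP on Sets Separated by Two Parallel Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Astorino and Gaudioso look for $h$ hyperplanes separating two finite sets in $\mathbb R^n$ by descent on a piecewise linear error function. We study this function on sets that two parallel hyperplanes separate with a wide margin. Fix $n\ge3$ and $h\ge2$. For suitable sets of $N$ points and a suitable start, every polygonal path that reaches a local minimum without exceeding the initial error has $\Omega(N^{(n-2)(h-1)})$ segments, whereas $O(N^{(n+1)(h-1)-1})$ linear programs always suffice. In the plane, with $h$ growing, $2^{\Omega(N)}$ segments can be needed. When the dimension and the start are part of the input, it is PSPACE-hard for $h=2$ to compute a local minimum reachable by such a path, and PSPACE-complete for $h=3$ to decide whether such a path can reach zero error.

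**Key Words.** Classification, polyhedral separability, descent methods, lower bounds.

## 1. Introduction

Let $\mathscr A,\mathscr B\subset\mathbb R^n$ be disjoint sets of $m$ and $k$ points. Polyhedral separation asks for $h$ half-spaces whose intersection contains $\mathscr A$ and misses $\mathscr B$. Astorino and Gaudioso (Ref. 1), extending the linear program of Bennett and Mangasarian (Ref. 2), minimize the error

$$f(\theta)=\frac1m\sum_{a\in\mathscr A}\Big(1+\max_j\varphi_j(a)\Big)_++\frac1k\sum_{b\in\mathscr B}\Big(1-\max_j\varphi_j(b)\Big)_+ \tag{1}$$

over the tuples $\theta=(\varphi_1,\dots,\varphi_h)$ of affine functions. The zeros of $f$ are the *separators*, and the best tuple of constant functions has error 2. Their algorithm finds descent directions by linear programming, and they prove that it terminates for every positive tolerance.

We ask how much a better choice of directions and stepsizes could achieve, and whether easy data or surplus hyperplanes help.

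Deciding separability is NP-complete for $h=2$ (Megiddo, Ref. 3), and testing local optimality of a general piecewise affine function is also hard (Refs. 4–5). These results do not bound the length of a descent. The related $k$-means method can take exponentially many iterations in the plane (Vattani, Ref. 6), and its output is PSPACE-hard to compute (Ref. 7). Both results concern one update rule. Exponentially many local minima occur for a single neuron (Ref. 10), and spurious minima of ReLU networks can survive any overparameterization (Ref. 11).

Our mechanism comes from Nesterov's Chebyshev–Rosenbrock functions (Ref. 8), in which penalties force each variable to be an oscillating function of the preceding one. Jarre (Ref. 9) showed that polygonal descent paths for the smooth version have exponentially many segments. The difficulty here is that the terms of (1) cannot be designed freely. We may only place points, possibly in the plane, and we require their separation to be trivial.

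For such data, we prove a lower bound on the number of steps of every descent method from a suitable start (Theorem 5.1). Its exponent is asymptotically optimal as $n$ grows, and the coordinates have $O(\log N)$ bits, where $N=m+k$. We obtain a similar bound on the number of poor strict local minima (Theorem 5.2). In growing dimension, we reproduce in (1) any piecewise affine function given by a circuit (Theorem 6.1) and deduce the PSPACE results (Theorem 6.2).

Section 2 defines descent paths and gives the upper bounds. Sections 3 and 4 develop the construction, which Sections 5 and 6 apply.

We write $\lambda_+=\max\{\lambda,0\}$. For $n\ge2$, points are written $(x,y,z)$ with $z\in\mathbb R^{n-2}$, and $\hat y$ is the unit vector of the $y$-axis. The sets are *slab-separated* if $|x|\le2.4$ on $\mathscr A$ and $|x|\ge2.9$ on $\mathscr B$. The two functions $\pm4x-10.6$ then form a separator. All our points have $|x|\le7$, and rescaling $y$ and $z$ only reparametrizes $f$ linearly. Thus the margin can be made a fixed fraction of the diameter.

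## 2. Descent Paths

A *combination* is a map $S:\mathscr B\to\{1,\dots,h\}$. Let $f_S$ be obtained from (1) by replacing $\max_j\varphi_j(b)$ with $\varphi_{S(b)}(b)$. Then $f_S$ is convex, its minimization is an LP, and $f=\min_Sf_S$.

**Definition 2.1.** For $\kappa\ge0$, a *$\kappa$-path* from $\theta^0$ is a polygonal path, starting at $\theta^0$, on which $f\le f(\theta^0)+\kappa$. A *descent path* is a 0-path.

**Proposition 2.1.** The iterates of Algorithm 4.1 of Ref. 1, joined by segments, form a descent path.

**Proof.** The algorithm takes a combination that is exact at the current point and deletes from $f_S$ the terms of some well-classified points. It moves toward a point where this convex model is smaller. The stepsize keeps the deleted terms equal to zero. Hence, on the segment traveled, $f$ is at most the model, which is at most the current error. □

The same holds for any method that decreases a convex majorant exact at the current point, such as the DC algorithm. The following upper bound adapts the cell-counting argument used for $k$-means in Ref. 12.

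**Proposition 2.2.** Let $h\ge2$ and $R=2\,[kh(h-1)/2]^{(n+1)(h-1)-1}$. From any start, a local minimum can be reached by a descent path with at most $R$ segments, by minimizing at most $R$ functions $f_S$. There are at most $R$ strict local minima.

**Proof.** The equations $\varphi_i(b)=\varphi_j(b)$ define $kh(h-1)/2$ linear hyperplanes in the $(n+1)(h-1)$-dimensional space of the differences $\varphi_j-\varphi_1$. By Schläfli's formula, they determine at most $R$ open cells. On the closure of each cell, $f$ equals a single $f_S$.

Since $f_S\ge f$ is convex, $\theta$ is a local minimum if and only if it minimizes $f_S$ for every closed cell containing it. Otherwise, move to a minimizer of an offending $f_S$. That combination never offends again, and no LP needs to be solved twice. Finally, a strict local minimum is the unique minimizer of one of these functions. □

The next statement shows that our examples cannot be linearly separable or one-dimensional.

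**Proposition 2.3.** Let $h\ge2$.

(i) If the sets are linearly separable, one segment of descent joins any $\theta$ to a separator, and every local minimum is a separator.

(ii) Let $(\psi_1,\psi_2)$ be a separator, and let $\mathscr B_i=\{b\in\mathscr B:\psi_i(b)\ge1\}$. Suppose that $f(\theta)=f_S(\theta)$ and that $S^{-1}(j)$ is contained in $\mathscr B_1$ or in $\mathscr B_2$ for some $j$. Then a descent path with two segments joins $\theta$ to a separator.

(iii) If $n=1$ and $\operatorname{conv}(\mathscr A)\cap\mathscr B=\varnothing$, then (ii) applies to every $\theta$.

**Proof.** (i) Add increasing multiples of a linear separator to all $\varphi_j$. Every positive term of (1) decreases strictly until it vanishes.

(ii) Say $S^{-1}(j)\subset\mathscr B_1$. Add a multiple of $\psi_1$ to $\varphi_j$, so large that $\varphi_j\le-1$ on $\mathscr A$ and $\varphi_j\ge1$ on $\mathscr B_1$. Reassign $\mathscr B_1$ to $j$, and add a large multiple of $\psi_2$ to the other functions. None of these operations increases $f_S$, and its final value is zero.

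(iii) Let $\mathscr B_1,\mathscr B_2$ consist of the points on either side of $\mathscr A$, and assign each $b$ to its smallest maximizing index. If both 1 and 2 received points on both sides, then $\varphi_1-\varphi_2$ would be both nonnegative and negative on $\mathscr A$. □

## 3. Error Function near a Reference Solution

**3.1. Zigzag Penalty.** Fix an integer $q\ge1$. For real $s,e,\mu$, define

$$u_l=s-(2l-q)\mu+(-1)^le,\qquad l=0,\dots,q,$$

$$F(s,e,\mu)=(-u_0)_++\sum_{l=0}^{q-1}G(u_l,u_{l+1})+2(u_q)_+,$$

where $G(u,u')=2u_++u'_+-(2u+u')_+$. Observe that $G(u,u')=\min\{2|u|,|u'|\}$ if $uu'<0$, and $G(u,u')=0$ otherwise.

For $\mu>0$, define the zigzag

$$Z(s,\mu)=(-1)^l[(2l-q)\mu-s]\quad\text{for }|s-(2l-q)\mu|\le\mu,\qquad l=0,\dots,q,$$

with the first and last intervals extended to infinity. It is 1-Lipschitz in $s$ and $q$-Lipschitz in $\mu$. We have $|Z(s,1)|\le1$ for $|s|\le q+1$. At the $q$ breakpoints $-q+1,-q+3,\dots,q-1$, the values of $Z(\cdot,1)$ are alternately $-1$ and $1$.

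**Lemma 3.1.** Let $\mu>0$. Then $F\ge|e-Z(s,\mu)|$, and $F=0$ when $e=Z(s,\mu)$.

**Proof.** Let $s$ lie in the $i$th interval, and first take $e=Z(s,\mu)$. Then $u_i=0$ and, whenever these indices exist,

$$u_{i-1}=2[s-(2i-q-1)\mu]\ge0,\qquad u_{i+1}=2[s-(2i-q+1)\mu]\le0.$$

Since $u_{l+2}=u_l-4\mu$, we get $u_l\ge0$ for $l<i$ and $u_l\le0$ for $l>i$. Thus $F=0$.

For general $e$, we have $|u_i|=|e-Z|$, and $u_{i\pm1}$ differ from the above values by $-u_i$. If $u_i>0$, then either $i=q$ or $u_{i+1}\le-u_i$. If $u_i<0$, then either $i=0$ or $u_{i-1}\ge|u_i|$. In each case, one summand of $F$ is at least $|u_i|$. □

**3.2. Frames.** Put $\epsilon=1/(10h^2)$ and

$$\bar g_j=x+\epsilon\,[jy-j(j-1)/2],\qquad\text{so that}\quad \bar g_{j+1}-\bar g_j=\epsilon(y-j).$$

On *layer* $j$, the set $j-1\le y\le j$, the largest of these functions is $\bar g_j$. There we use the affine coordinates $(\xi,y,z)$, with $\xi=\bar g_j$. Note that $0\le\xi-x\le1/10$. The coordinates of layers $j$ and $j+1$ agree on *wall* $j$, the hyperplane $y=j$.

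A *perturbation* is a tuple $\delta=(\delta_1,\dots,\delta_h)$ of affine functions. Given $\eta>0$, it determines $\theta(\delta)$ through

$$4\varphi_j+2=g_j=\bar g_j+\eta\delta_j.$$

We write $\Delta_j=\delta_{j+1}-\delta_j$.

**Definition 3.1.** A *frame* is a finite collection of objects of three kinds.

(i) A *pin* of hyperplane $j$ is an interior point $p$ of layer $j$ with $\xi=-2$ (an $\mathscr A$-pin) or $\xi=6$ (a $\mathscr B$-pin). Its form is $\delta_j(p)$.

(ii) A *tie* is a point $p$ of a wall $j$, $1\le j<h$, with $|\xi|\le1$. Its form is $\Delta_j(p)$.

(iii) A *fold* consists of a point $c$ of such a wall, with $|x|\le1/10$, and a direction $d$ with $x$-component 1 and $y$-component 0. Its quantities are

$$s=d^T\nabla\Delta_j,\qquad e=\Delta_j(c),\qquad\mu=1+(\eta/\epsilon)\,\partial_y\Delta_j,$$

with derivatives taken in the coordinates $(x,y,z)$.

Each hyperplane must have at least one $\mathscr A$-pin and at most one $\mathscr B$-pin. The pins, the ties, and the points $c\pm d$, $c\pm3d$ must all be distinct.

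Let $P(\delta)$ be the sum of the moduli of the pin and tie forms. Let $N_0$ be the number of pins and ties plus $q$ times the number of folds.

**Proposition 3.1.** Take a frame and a ball of perturbations. Let $\ell(\delta)$ be a linear function of the gradients of the $\delta_j$ whose coefficients, in layer coordinates, have modulus at most 1. For all small $\eta$, there are slab-separated sets with $k=3m$ and $100N_0\le m=O(N_0)$ such that, on the ball, $f>1.95$ and

$$\frac{4k}\eta f(\theta(\delta))=\text{const}+\Psi(\delta)+\ell(\delta),\qquad\Psi=\tilde P+\sum_{\text{folds}}F(s,e,\mu). \tag{2}$$

Here $\tilde P\ge P/2$ is a positively homogeneous function of the pin and tie forms.

**Proof.** If $k=3m$ and $g=\max_jg_j$, then

$$4kf=3\sum_{\mathscr A}(g(a)+2)_++\sum_{\mathscr B}(6-g(b))_+. \tag{3}$$

We compute contributions to the right-hand side, divided by $\eta$ and up to constants. We take $\eta$ so small that the following hold on the ball. Only $g_j$ and $g_{j+1}$ compete at the points placed on or next to wall $j$. The function $g_j$ is the largest at the other points placed in layer $j$. Except at the pins, no argument of $(\cdot)_+$ in (3) changes sign.

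*Step 1. Pins and ties.* Put each pin in the set of its name and each tie in $\mathscr A$. If $\lambda$ denotes the form, an $\mathscr A$-pin contributes $3\lambda_+$, a $\mathscr B$-pin contributes $(-\lambda)_+$, and a tie contributes $3\delta_j(p)+3\lambda_+$. We use

$$3\lambda_+=[2\lambda_++(-\lambda)_+]+\lambda=[\tfrac32|\lambda|]+\tfrac32\lambda,\qquad(-\lambda)_+=[\tfrac12|\lambda|]-\tfrac12\lambda.$$

The second expression for $3\lambda_+$ is used for exactly one $\mathscr A$-pin of each hyperplane that has a $\mathscr B$-pin, and the first is used elsewhere. The brackets add up to $\tilde P$.

*Step 2. Folds.* For a fold on wall $j$, add the points

$$a_l=c+(-1)^l[d-(\eta/\epsilon)(2l-q)\hat y]\in\mathscr A,\qquad 0\le l\le q,$$

$$b_l=2a_l-a_{l+1}\in\mathscr B,\qquad 0\le l<q.$$

They differ from $c\pm d$ and $c\pm3d$ only in $y$. The function $(g_{j+1}-g_j)/\eta$ equals $(-1)^lu_l$ at $a_l$ and $(-1)^l(2u_l+u_{l+1})$ at $b_l$. Use $g=g_j+(g_{j+1}-g_j)_+$ and $(-\lambda)_+=\lambda_+-\lambda$. Up to integer multiples of the values of $\delta_j,\delta_{j+1}$ at these points, the contribution is

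$$3\sum_{l=0}^q(u_l)_+-\sum_{l=0}^{q-1}(2u_l+u_{l+1})_+=F+u_0.$$

The term $u_0$ is a constant plus $\Delta_j(a_0)$.

*Step 3. Linear terms.* So far we have obtained $\Psi+\sum_j\Lambda_j(\delta_j)$. Here $\Lambda_j$ is a combination, with bounded coefficients, of the values of $\delta_j$ at the $N_j$ points that involve hyperplane $j$. By the choice in Step 1, the sum $M_j$ of its coefficients is an integer. Write $\ell=\sum_j\ell_j(\delta_j)$. In the coordinates of layer $j$, with $o_j=(0,j-1/2,0)$,

$$\Lambda_j(\delta_j)-\ell_j(\delta_j)=M_j\delta_j(o_j)+Y_j^T\nabla\delta_j,$$

where $M_j$ and the $\xi$- and $y$-components of $Y_j$ are $O(N_j)$.

Let $m_j=CN_j$ and $k_j=3m_j+M_j$, for a large absolute integer $C\ge100$. Add to $\mathscr B$ some $k_j$ distinct points with $\xi=\pm3$, $|y-j+1/2|\le1/4$, and $z=0$. Take them in pairs symmetric about $o_j$, with at most one left over. The sum $Y_j'$ of their displacements from $o_j$ is then bounded.

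Add to $\mathscr A$ some $m_j$ points, equally spaced on a short segment, with barycenter $o_j+(Y_j'-Y_j)/(3m_j)$. For large $C$, their $\xi$- and $y$-coordinates are within $1/4$ of those of $o_j$. The points added in this step contribute exactly $-M_j\delta_j(o_j)-Y_j^T\nabla\delta_j$, so the total is $\Psi+\ell$.

*Step 4. Cardinalities.* Now $k-3m=O(N_0)$, independently of $C$. We obtain $k=3m$ by adding $O(N_0)$ points near the middle of layer 1, with $\xi=-9/4$ for $\mathscr A$ and $\xi=7$ for $\mathscr B$. They contribute nothing. All points are distinct, and their $x$-coordinates show that the sets are slab-separated.

Finally, let $m'=\sum m_j\ge CN_0$. At $\delta=0$, the points of Step 3 contribute $24m'+O(N_0)$ to (3), while $4k=12m'+O(N_0)$. Hence $f>1.95$ for large $C$ and small $\eta$. □

**Remark 3.1.** It suffices that $1/\eta$ exceed a fixed polynomial in $n,h,q,N_0$, the radius of the ball, the moduli of the frame coordinates, and the reciprocal distances from the pins to the walls.

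## 4. Linkages

**Definition 4.1.** Let $\Sigma$ be the subspace $P=0$. A frame with folds numbered $1,\dots,r$ is a *linkage with $D$ inputs* if $\Sigma$ has linear coordinates $t=(t_0,t_1,\dots,t_r)$, $t_0\in\mathbb R^D$, in which $e_i=t_i/q$, the quantity $s_i$ depends only on $t_0,\dots,t_{i-1}$, and $\mu_i$ depends only on $t_0,\dots,t_i$.

Extend $t$ linearly to all perturbations, with $t_i=qe_i$ for $i\ge1$. Every $\delta$ is the sum of the element of $\Sigma$ with the same $t$ and a remainder $\delta'$. On the space of remainders, $P$ is a norm. Define

$$E_i=t_i-qZ(s_i,\max\{\mu_i,1/2\}).$$

Take $\eta$ so small that the partial derivatives of all $\mu_i$ with respect to $t$ have modulus at most $1/(2q^2)$. Then $E_i$ is a function of $\delta',t_0,\dots,t_i$ whose slopes in $t_i$ lie in $[1/2,3/2]$. Hence

$$\delta\mapsto(\delta',t_0,E_1,\dots,E_r)$$

is a piecewise affine, bi-Lipschitz change of coordinates, with constants independent of $\eta$.

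The *floor* consists of the points $\Gamma(t_0)$ with $\delta'=0$ and $E=0$. For a box $Q\subset\mathbb R^D$ and $0<\beta\le1/4$, let

$$W=\{\delta:\ t_0\in Q,\ P\le\beta,\ |E_i|\le\beta\text{ for all }i\}.$$

This set is bounded uniformly in $\eta$. We take $\eta$ so small that (2) holds, and all $\mu_i\ge1/2$, on a neighborhood of $W$. By Lemma 3.1, $\Psi$ vanishes on the floor in $W$, and

$$\Psi\ge P/2+\sum_i|E_i|/q\quad\text{on }W. \tag{4}$$

In particular, a point of $W$ with $\Psi<\beta/(2q)$ and $t_0\in\operatorname{int}Q$ is interior to $W$.

**Lemma 4.1.** From every point of $W$ off the floor there starts a curve in $W$, with $t_0$ constant, along which $\Psi$ decreases by at least $c_0$ times the distance from the starting point. The constant $c_0>0$ is independent of $\eta$.

**Proof.** Suppose that $E\ne0$. Take the largest $i$ with $E_i\neq0$, and shrink $E_i$ to zero with the other new coordinates fixed. The term $\tilde P$ and the earlier fold terms do not change, and the later fold terms remain zero.

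In fold $i$, each $u_l$ is an affine function of $t_i$ whose slope has sign $(-1)^l$ and modulus at least $1/(2q)$. Two affine functions with slopes of opposite signs have a negative product exactly outside the closed interval between their roots. Hence every summand of $F$ vanishes on an interval of values of $t_i$ and grows at rate at least $1/(2q)$ away from it. By Lemma 3.1, all these intervals contain the end of the motion, and $F>0$ before the end. So $F$ decreases at that rate.

If $E=0$, shrink $\delta'$ to zero instead. The fold terms remain zero, and $\tilde P\ge P/2$ shrinks proportionally. In both cases, the bi-Lipschitz property gives $c_0$. □

**Proposition 4.1.** Let $L$ be a linear function on $\Sigma$, and let $H=L\circ\Gamma$. For all small $\tau>0$, and then all small $\eta$, the function $\ell$ can be chosen so that $\Phi=\Psi+\ell$ has the following properties.

(i) On $W$, $\Phi\ge\tau H(t_0)+\Psi/2$, with equality on the floor.

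(ii) The local minima of $\Phi$ in $\operatorname{int}W$ are the images under $\Gamma$ of the local minima of $H$ in $\operatorname{int}Q$. Strict minima correspond to strict minima.

(iii) A descent path starting on the floor remains in $\operatorname{int}W$, with $\Psi\le2\tau(\max_QH-\min_QH)$, as long as $t_0\in\operatorname{int}Q$.

**Proof.** Extend $L$ linearly to all perturbations. Choose a pin $p_j$ of each hyperplane, and put $\ell(\delta)=\tau L\big((\delta_j-\delta_j(p_j))_j\big)$. This depends only on the gradients and equals $\tau L$ on $\Sigma$.

By (4), $\|\delta-\Gamma(t_0)\|\le C_0\Psi$ for a constant $C_0$ independent of $\eta$. Hence $|\ell(\delta)-\tau H(t_0)|\le\Psi/2$ for small $\tau$, which is (i). Once $\|\ell\|<c_0$, Lemma 4.1 excludes local minima off the floor, and (i) gives (ii). The bound in (iii) follows from (i), and it is below $\beta/(2q)$ for small $\tau$. □

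For rational data, the constants above are controlled by Cramer's rule and by products of $r$ Lipschitz constants. Thus $\tau$ and $\eta$ can be taken of polynomial bit length.

## 5. Number of Iterations

Throughout this section, $q\ge3$, $h\ge2$, and

$$r=(n-2)(h-1)\ \text{ if }n\ge3,\qquad r=\lfloor h/3\rfloor\ \text{ if }n=2.$$

We assume that $r\ge1$.

**5.1. Chains.** A *chain* is a linkage with one input such that, on $\Sigma$, $s_i=\pm t_{i-1}$ and $\mu_i$ depends only on $t_{i-1},t_i$. We extend $t_0$ to all perturbations as $\pm s_1$.

**Lemma 5.1.** There is a chain with $r$ folds and $O(r)$ pins and ties for which the coefficients of every $\delta$ are bounded by $K(\|t\|_\infty+P)$, with $K$ polynomial in $n,h,q$.

**Proof.** *Case $n=2$.* In layer $j$, use the coordinates $(\xi,y')$, where $y'=y-j+1$. Put $\rho=1/(10q+1)$. For $i=1,\dots,r$, take the following pins.

| Hyperplane $j$ | Pins $(\xi,y')$ | $\delta_j$ on $\Sigma$ |
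|---|---|---|
| $3i-2$ | $(-2,3/4)$, $(6,1/4)$ | $t_{i-1}(\xi+16y'-10)$ |
| $3i-1$ | $(-2,2/3)$ | $t_{i-1}(\xi+6-6y')$ |
| $3i$ | $(-2,\rho)$, $(6,\rho)$ | $(t_i/q)(1-y'/\rho)$ |

Place ties at $\xi=\pm1$ on wall $3i-2$. Place fold $i$ on wall $3i-1$, with center at $\xi=0$. If $i<r$, place a tie at $\xi=0$ on wall $3i$. Any remaining hyperplane receives two $\mathscr A$-pins and a $\mathscr B$-pin, which force its perturbation to vanish.

We verify the last column. The pins determine the first and third rows up to a factor. The two ties give $\delta_{3i-1}=t_{i-1}(\xi+6)$ at $y'=0$, and the pin then yields the second row. At $y'=1$, the third row equals $-10t_i$, so the single tie makes $t_i$ the factor of the next block. On the wall of fold $i$, we have $\Delta_{3i-1}=t_i/q-t_{i-1}\xi$. Thus the frame is a chain.

Off $\Sigma$, the function $\delta_{3i}$ is determined by its pin forms and $e_i$. It determines the next two functions through their pin and tie forms. The functions $\delta_1,\delta_2$ are determined by $s_1$ and the forms of the first block. Each computation involves a bounded number of equations, so $K$ is polynomial.

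*Case $n\ge3$.* Let $\zeta_0=0$, let $\zeta_1,\dots,\zeta_{n-2}$ be the unit vectors of $\mathbb R^{n-2}$, and put $d_i=(1,0,\zeta_i)$. Consider the planes

$$\Pi_i=\{(-1/q,y,0)+\lambda d_i:\ y,\lambda\in\mathbb R\}.$$

Let $i(j)=0$ for odd $j$ and $i(j)=n-2$ for even $j$. Give hyperplane $j$ three pins in $\Pi_{i(j)}$: two $\mathscr A$-pins at $y=j-3/4$ and $y=j-1/4$, and a $\mathscr B$-pin at $y=j-1/2$. Give hyperplane 1 a further $\mathscr A$-pin at $y=1/2$ in each $\Pi_i$ with $0<i<n-2$.

Write $\delta_{j,i}=d_i^T\nabla\delta_j$ and $\Delta_{j,i}=\delta_{j+1,i}-\delta_{j,i}$. The subspace $\Sigma$ is described by three conditions: each $\delta_j$ vanishes on the line $x=-1/q$, $z=0$; each $\delta_{j,i(j)}=0$; and $\delta_{1,i}=0$ for $i<n-2$.

For each wall $j$, list the $n-1$ numbers $\Delta_{j,i}$, with $i$ running from $i(j+1)$ to $i(j)$. On $\Sigma$, for $j\ge2$, the first entry equals $-\delta_{j,i(j-1)}$, which is minus the last entry of the preceding list. All other entries are free coordinates of $\Sigma$. We call them $t_0,\dots,t_r$, in order.

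For consecutive indices $i,i'$ of list $j$, place a fold with center $(0,j,\zeta_{i'}/q)$ and direction $d_i$. The points $c\pm d$, $c\pm3d$ determine $j$ and $i$, so they are distinct. The center equals $(-1/q,j,0)+d_{i'}/q$. Hence, on $\Sigma$,

$$s=\Delta_{j,i},\qquad e=\Delta_{j,i'}/q,\qquad\mu=1,$$

and the frame is a chain. Off $\Sigma$, the three conditions hold up to polynomial multiples of $P$. Each $\Delta_{j,i}$ is then a signed coordinate of $t$ up to such an error, and summation over $j$ gives a polynomial $K$. □

**5.2. Lower Bounds.**

**Theorem 5.1.** There are slab-separated sets in $\mathbb R^n$ with $N=\Theta(qr)$ points and rational coordinates of $O(\log N)$ bits, a start $\theta^0$, and a number $\kappa\ge N^{-O(1)}$ with the following property. Every $\kappa$-path from $\theta^0$ that ends at a local minimum, or at a point with error at most $f(\theta^0)-4q\kappa$, has at least $(q-1)^r$ segments. The implied constants are absolute.

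**Proof.** Take the chain of Lemma 5.1 and $Q=[-q-1,q+1]$. Choose $\beta\le1/4$, and an upper bound on $\eta$, both inverse polynomial, so that $\mu_i\ge1/2$ and

$$q\,|Z(s_i,\mu_i)-Z(\pm t_{i-1},1)|\le1/4$$

whenever $P\le\beta$ and $|t_{i-1}|,|t_i|\le q+1$.

If $P\le\beta$ and $|t_{i-1}|\le q+1$, then $E_i\ge3/4$ at $t_i=q+1$ and $E_i\le-3/4$ at $t_i=-q-1$. Since $E_i$ increases with $t_i$, induction on $i$ shows that, on $W$,

$$|t_i|\le q+1,\qquad|t_i-qZ(\pm t_{i-1},1)|\le1/2. \tag{5}$$

Thus $W$ is polynomially bounded.

Apply Proposition 3.1 with $\ell=-\tau t_0$, where $\tau=\beta/(5q^2)$. By Remark 3.1, we may take $1/\beta$ and $1/\eta$ to be polynomially bounded integers. The frame has a polynomially bounded common denominator, so all the points constructed have coordinates of $O(\log N)$ bits. Put

$$\theta^0=\theta(\Gamma(-q)),\qquad\kappa=\eta\tau/(8k).$$

The function $\Phi=\Psi-\tau t_0$ has no local minimum in $\operatorname{int}W$. Off the floor, this follows from Lemma 4.1. On the floor, we can increase $t_0$.

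Follow a $\kappa$-path while it lies in $W$ and $t_0\le q$. There $\Phi\le\tau(q+1/2)$, and therefore

$$t_0\ge-q-1/2,\qquad\Psi\le\tau(2q+1/2)<\beta/(2q).$$

So the path cannot meet the boundary of $W$ before $t_0=q$. While $t_0<q$, we also have $\Phi>-\tau q$, that is, $f>f(\theta^0)-4q\kappa$. Hence a path as in the statement carries $t_0$ from $-q$ to $q$ inside $W$.

Say that $t_i$ *sweeps* on a time interval if it is at most $-(q-1)$ at one end and at least $q-1$ at the other. The variable $t_0$ sweeps once. During a sweep of $t_{i-1}$, the argument $\pm t_{i-1}$ visits the $q$ breakpoints of $Z(\cdot,1)$ in order. At those times, by (5), $t_i$ is alternately at least $q-1/2$ and at most $-q+1/2$. Thus each sweep of $t_{i-1}$ contains $q-1$ nonoverlapping sweeps of $t_i$, and $t_r$ sweeps at least $(q-1)^r$ times.

Truncate $t_r$ to $[-(q-1),q-1]$. Its total variation is at least $2(q-1)$ on each sweep. On each segment of the path it is at most $2(q-1)$, because $t_r$ is affine in $\theta$. The bound follows. □

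**Corollary 5.1.** For fixed $n\ge3$ and $h\ge2$, the worst-case number of segments in a shortest descent path to a local minimum lies between $\Omega(N^{(n-2)(h-1)})$ and $O(N^{(n+1)(h-1)-1})$. It can be $2^{\Omega(N)}$ for $n=2$ and growing $h$, and also for $h=2$ and growing $n$. The lower bounds hold on slab-separated sets.

**Proof.** For the first claim, let $q$ grow and use Proposition 2.2. For the second, take $q=3$. □

**Remark 5.1.** With tolerance zero, Algorithm 4.1 of Ref. 1 stops only at a local minimum. It therefore performs at least $(q-1)^r$ iterations from $\theta^0$, however the combinations and LP solutions are selected. A positive tolerance can produce a shorter run only by stopping at a point that is not a local minimum.

The escape procedure of Ref. 1 admits almost active hyperplanes, which raises the model at the current point by at most the threshold used. Theorem 5.1 covers this procedure when the threshold is at most $\kappa$ and only improving steps are accepted.

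**Theorem 5.2.** There are slab-separated sets in $\mathbb R^n$ with $O(qr)$ points for which $f$ has at least $(q-1)^r/2-1$ strict local minima with error above 1.95. No two of them differ by a permutation of the hyperplanes.

**Proof.** Apply Proposition 4.1 to the same chain, with the same $Q$ and $\beta$, and with $L=-t_r$. On the floor, each fold satisfies one of the equations $u_l=0$, and in each of these the coefficient of $t_{i-1}$ is nonzero. Hence $H$ takes each value finitely many times, and its local minima are strict.

By the preceding proof, $t_r$ sweeps at least $(q-1)^r$ times along the floor, which gives the stated number of interior minima of $H$. At all the corresponding minima of $f$, hyperplane $j$ is the only active one at its own pins. This excludes permutations. □

## 6. Outcome of Descent

A *circuit* has an input $t_0\in\mathbb R^D$ and gates

$$t_i=|w_i^Tt|-1,\qquad i=1,\dots,r,$$

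where the rational vector $w_i$ involves only $t_0,\dots,t_{i-1}$. Its outputs are linear functions of $t$. A gate with $w_i=0$ supplies constants, and maxima and minima can be expressed by moduli. Thus circuits express any composition of rational affine operations, maxima, and minima.

**Theorem 6.1.** Let $H$ be an output of a circuit, and let $Q$ be a rational box. In polynomial time, one can construct slab-separated sets of $O(D+r)$ points in $\mathbb R^{D+r+2}$ whose error function, with $h=2$, satisfies (2) and Proposition 4.1 for this $H$.

**Proof.** Take $q=1$, so that $Z(s,1)=|s|-1$. Give hyperplane 1 a set of $n+1$ affinely independent pins, exactly one of them a $\mathscr B$-pin. Give hyperplane 2 two $\mathscr A$-pins and a $\mathscr B$-pin in the plane $z=0$. Then $\Sigma$ consists of the pairs $\delta_1=0$, $\delta_2=t^Tz$.

Let fold $i$ have direction $(1,0,w_i)$ and center $(0,1,\zeta)$, where $\zeta$ is the unit vector corresponding to $t_i$. On $\Sigma$, we have $s_i=w_i^Tt$, $e_i=t_i$, and $\mu_i=1$. Hence the frame is a linkage, and its floor is the graph of the circuit. □

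We now encode a computation as a descent, as is done for discrete local search in Ref. 13.

**Theorem 6.2.** Let the input consist of rational slab-separated sets, in arbitrary dimension, and a rational start $\theta^0$.

(i) For $h=2$, it is PSPACE-hard to compute a local minimum reachable by a descent path, even if there is exactly one.

(ii) For $h=3$, it is PSPACE-complete to decide whether a descent path reaches a separator. Hardness persists under the promise that otherwise the error stays above 1.9 on every descent path.

**Proof.** We reduce from the following problem. Given a Boolean circuit $J:\{0,1\}^\nu\to\{0,1\}^\nu$ and a string $\omega_0$, decide whether the first bit of the iterate $J^T(\omega_0)$ is 1, where $T=2^\nu$. This is PSPACE-hard, since $J$ can be the transition map of a machine working in polynomial space.

(i) Encode each pair $(i,\omega)$, $0\le i\le T$, by its binary expansion followed by the complementary string. Store this in one of two disjoint registers, according to the parity of $i$, and fill the other with zeros. Regard the result as a subset of $\{1,\dots,D\}$, called a *code*. For $i<T$, the union of the codes of $(i,\omega)$ and $(i+1,J(\omega))$ is a *link*.

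The only proper inclusions among codes and links are those between a link and its two codes. They define a forest, each tree of which contains exactly one code with $i=T$. Define $\pi=-2i$ on the code of $(i,\omega)$, $\pi=-2i-1$ on the link leaving it, and $\pi=1$ on all other subsets.

Consider the Lovász extension (Ref. 14)

$$\hat\pi(X)=\int_0^1\pi(\{j:X_j>\lambda\})\,d\lambda,\qquad X\in[0,1]^D.$$

It is affine on each simplex spanned by the indicator vectors of nested subsets, and these simplices triangulate the cube.

The function $\hat\pi$ has a circuit of polynomial size. Indeed, sort the coordinates by maxima and minima, obtaining $1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_{D+1}=0$. For each gap $\gamma=\lambda_l-\lambda_{l+1}$, the numbers $\min\{\gamma,(X_j-\lambda_{l+1})_+\}$ are $\gamma$ times the bits of the corresponding level set. Run on them a Boolean circuit for the binary digits of $\pi+2T$, using the minimum for conjunction and subtraction from $\gamma$ for negation. A linear combination of the results gives $\hat\pi$.

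Let $\bar X$ be the projection of $X$ onto the unit cube, and apply Theorem 6.1 to

$$H(X)=\hat\pi(\bar X)+(2T+1)\|X-\bar X\|_1,\qquad Q=[-1,2]^D.$$

Let $X^0$ and $X^*$ be the indicator vectors of the codes of $(0,\omega_0)$ and $(T,J^T(\omega_0))$. Let $\mathscr C$ be the component of $\{H\le0\}$ containing $X^0$. Since $H\ge1$ on the boundary of $Q$, we have $\mathscr C\subset\operatorname{int}Q$.

If $H(X)\le0$, the smallest simplex containing $\bar X$ has a vertex in the forest, and all its vertices in the forest belong to one tree. This tree is locally constant in $X$. Throughout $\mathscr C$, it is therefore the tree of $X^0$.

A local minimum of $H$ in $\mathscr C$ lies in the unit cube, and $H$ is constant on its smallest simplex. That simplex must be a single vertex of the tree. Every vertex other than $X^*$ has a neighbor with smaller $\pi$, while $X^*$ is a global minimum of $H$. Thus $X^*$ is the only local minimum in $\mathscr C$, and the edges of the tree lead monotonically to it.

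Start at $\theta(\Gamma(X^0))$. By Proposition 4.1, every descent path stays in $\operatorname{int}W$, with $t_0\in\mathscr C$. The only reachable local minimum is $\theta(\Gamma(X^*))$, and it reveals $J^T(\omega_0)$.

(ii) The set $\{f\le f(\theta^0)\}$ is the union of the polyhedra $\{f_S\le f(\theta^0)\}$. Linear programming decides whether two of them meet and whether $\min f_S=0$. We can guess a sequence of intersecting polyhedra, one at a time, beginning with one that contains $\theta^0$. So the problem is in NPSPACE, which equals PSPACE (Ref. 15).

For hardness, add an output $w^Tt$ to the circuit of part (i). It is the Lovász extension, evaluated at $\bar X$, of the indicator of the codes $(T,\omega)$ for which the first bit of $\omega$ is 1. In a negative instance, it vanishes on $\mathscr C$. In a positive instance, it equals 1 at $X^*$.

Construct the instance with two hyperplanes, for which $\epsilon=1/40$, and call its points *old*. Put

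$$o=(0,-1000,0),\qquad b^\pm=o\pm(3,0,100w/\eta).$$

Choose a simplex with vertices $p_0,\dots,p_n$ in the half-space $y\ge-1$ that contains the old points. Put $a_i'=o+\lambda(p_i-o)$, with $0<\lambda\le1/10$ so small that $\|a_i'-o\|_\infty\le1$.

Add the $a_i'$ to $\mathscr A$ and $b^\pm$ to $\mathscr B$, and call these points *new*. Restore $k=3m$ with points at $\xi=7$, as in Proposition 3.1. The sets remain slab-separated. Start the first two hyperplanes as in (i), and start the third at $\varphi_3=1-\alpha(y+1000)$, with $\alpha$ so large that all $\varphi_3(a_i')\le-1$.

We have $\bar g_1(o)=-25$ and $\bar g_2(o)=-50.025$. For small $\tau$ and $\eta$, the following statements hold.

(a) On $W$, $g_1,g_2\le-20$ at all $a_i'$.

(b) In a negative instance, $g_1,g_2\le-20$ at $b^\pm$ along every descent path of the old problem. Indeed, $w^T\nabla_z\delta_1$ and $w^T\nabla_z\delta_2$ vanish on $\Gamma(\mathscr C)$, and the path stays within $O(\tau)$ of that set by (4) and Proposition 4.1(iii).

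(c) In a positive instance, $g_2(b^+)\ge6$ at $\Gamma(X^*)$.

Moreover, if $\varphi_3(b^\pm)\ge1/2$ and all $\varphi_3(a_i')\le-1/2$, then

$$\varphi_3(p_i)=[\varphi_3(a_i')-(1-\lambda)\varphi_3(o)]/\lambda\le-5. \tag{6}$$

In that case, the third hyperplane has no effect at the old points, where $\max\{\varphi_1,\varphi_2\}>-2$ for $\delta\in W$.

In a positive instance, move along the floor to $\Gamma(X^*)$ with $\varphi_3$ fixed. By (a) and (6), this is a descent path. At its end, (c) provides an exact combination that assigns only $b^-$ to the third hyperplane. Proposition 2.3(ii) completes the path to a separator.

In a negative instance, follow a descent path as long as three conditions hold: $\delta\in W$; $g_1,g_2\le-10$ at $b^\pm$; and each new point has error at most $1/2$. Then (6) applies. So $4kf$ is the sum of a constant, $\eta\Phi(\delta)$, and the terms of the new points, which are nonnegative and initially zero.

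Consequently, $\delta$ follows a descent path of the old problem. It stays in $\operatorname{int}W$, and (b) holds. The new terms total at most $2T\eta\tau$, which we may take below 1, so each new error is below $1/4$. All three conditions thus hold strictly, and by continuity they never fail.

Finally, the old set $\mathscr A$ has at least $100(n+1)$ points. Hence $f>1.95\cdot100/101>1.9$ along the whole path. □

## 7. Conclusions

On linearly separable or one-dimensional separable data, two segments of descent always suffice to reach a separator when $h\ge2$. For planar sets separated by two parallel lines, reaching even a local minimum can require a number of segments exponential in $h$. For fixed $n\ge3$, the worst-case exponent lies between $(n-2)(h-1)$ and $(n+1)(h-1)-1$, whatever descent directions and stepsizes are used. We have not determined its exact value.

The lower bounds use a chosen start and do not cover restarts or steps that cross high barriers. The PSPACE results use growing dimension, and the path in Theorem 6.2(ii) may run along level stretches on which the original algorithm would stop. Whether these problems remain PSPACE-hard in the plane is open.
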